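# Learning and Evaluating Nearest Neighbor Models with Less Than One Sample per Neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-nearest neighbor ($k$-NN) graph of $n$ points in $\mathbb R^\delta$ depends on the finest scale of the data, since a single unread point can invalidate an edge. We show that it can nevertheless be learned from a sample that misses almost every neighborhood. For fixed $\delta$ and $\epsilon$, every $k$ and every point set, $O(n/(k\log(2n/k)))$ uniformly random points suffice to output a graph that is isomorphic to the $k$-NN graph after $\epsilon kn$ edge modifications. Hence every property of the $k$-NN graph is testable with this many points and no access to edges. We also determine the query complexity of estimating the recall of an approximate $k$-NN graph, which is the tolerant version of a testing problem of Fichtenberger and Rohde. For constant additive error it is $\Theta\big(n/(k\log(2+n/(k\psi_\delta)))\big)$ in every dimension, where $\psi_\delta$ is the strict kissing number. Both bounds are optimal among adaptive algorithms, and the second lower bound already holds for distinguishing recall $0.99$ from recall $0.01$.

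## 1 Introduction

The $k$-NN graph links each point of a data set to the $k$ points closest to it. Clustering, manifold learning and similarity search all build on this graph, and for large data it is usually computed by a heuristic. Fichtenberger and Rohde [FR18] asked whether the output of such a heuristic can be evaluated without the ground truth. For fixed $k$, dimension and accuracy, their property tester makes $O(\sqrt n)$ queries, accepts the exact graph, and rejects graphs with many wrong edges.

Heuristics are rarely exact, and such a tester may reject a graph in which 99% of the edges are right. What one would like to know is the *recall*, the fraction of right edges. Estimating it is a different kind of problem. A wrong edge has witnesses, namely nearer points. A right edge asserts that a ball contains few points, and any unread point might lie in that ball. A sample of $Cn/k$ points sees about $C$ points of each neighborhood, which is enough to estimate such counts, but for constant $k$ this is linear in $n$. A sample of $o(n/k)$ points misses almost every neighborhood completely.

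We show that such a sample can still determine the recall, and even the shape of the whole $k$-NN graph. We also determine how small the sample can be.

**Main Results.** Write $\operatorname{ed}(G,H)$ for the number of edge insertions and deletions needed to make $G$ isomorphic to $H$. We make no assumption on the distribution or the spread of the points.

**Theorem 1.** *Fix $\delta\ge1$ and $\epsilon>0$. There is an algorithm that is given $n$, $k<n$ and*
$$O\!\left(\frac{n}{k\log(2n/k)}\right)$$
*uniformly random points of an $n$-point set in $\mathbb R^\delta$ with $k$-NN graph $G_k$, and that outputs an $n$-vertex directed graph $H$ such that $\operatorname{ed}(G_k,H)\le\epsilon kn$ with probability at least $2/3$. Likewise, $O(n/\log n)$ points suffice to learn the Euclidean minimum spanning tree up to isomorphism and $\epsilon n$ edge modifications.*

The distance of $H$ to any isomorphism-invariant property is within $\epsilon kn$ of that of $G_k$. So *every* property of the $k$-NN graph can be tested, tolerantly, from this sample and before any graph has been built.

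Our second result concerns the model of [FR18], in which a graph is given and one may query coordinates and adjacency lists. Here the dimension is arbitrary.

**Theorem 2.** *Fix $\epsilon>0$. The recall of a graph with out-degree $k$ on $n$ points in $\mathbb R^\delta$ can be estimated to within $\pm\epsilon$, with probability at least $2/3$, using*
$$O\!\left(\frac{n}{k\log\big(2+n/(k\psi_\delta)\big)}\right)$$
*queries. The hidden constant depends only on $\epsilon$.*

Fichtenberger and Rohde also asked for guarantees that distinguish an edge to the $(k+1)$-st neighbor from an edge to a much later one. Proposition 15 provides this by estimating the distribution of the ranks of the edges at any given scale.

Both bounds for $k$-NN graphs are tight.

**Theorem 3.** *The following holds for adaptive algorithms with success probability $2/3$, whenever $n/k$ exceeds a suitable constant.*

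*(a) Learning $G_k$ as in Theorem 1 with $\epsilon\le1/100$ requires $\Omega(n/(k\log(n/k)))$ coordinate queries, even for $\delta=1$.*

*(b) For every $\epsilon\in(0,1/2)$ and every $\delta$, distinguishing recall at least $1-\epsilon$ from recall at most $\epsilon$ requires $\Omega\big(n/(k\log(2+n/(k\psi_\delta)))\big)$ queries. The constants depend only on $\epsilon$.*

For fixed $k$ and $\delta$, tolerance therefore raises the complexity from $\Theta(\sqrt n)$ to $\Theta(n/\log n)$. For fixed $k$ and growing dimension, recall can be measured with $o(n)$ queries if and only if $\psi_\delta=o(n)$. In particular, the complexity is $\Theta(n/\log n)$ for $\delta\le2\log_2n$ and $\Theta(n)$ for $\delta\ge5\log_2n$.

**Related Work.** The closest work is [FR18]. Its lower bound that is linear in $k\psi_\delta$ uses graphs with about one wrong edge per vertex. It thus concerns accuracy $O(1/k)$ and is consistent with Theorem 2. Non-tolerant testers are also known for Euclidean minimum spanning trees [CS08] and spanners [HSS10]. Tolerant testing was introduced in [PRR06].

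Other sublinear algorithms for proximity graphs have stronger access to the data. The weight of the Euclidean minimum spanning tree can be estimated with range queries [CEF+05, KMMP26]. The accuracy of a $k$-NN classifier can be estimated with an exact neighbor oracle [BH18]. Recent recall certificates compute exact neighbors for a sample of queries by brute force [Chá26]. We know of no earlier $o(n/k)$ bound for recall estimation or for learning the $k$-NN graph.

The logarithmic saving has the same origin as in the estimation of unseen species and distinct elements [GT56, VV11, OSW16, WY18]. We take the use of polynomial estimators from that literature, in particular from Wu and Yang [WY18], and the use of matching moments from [RRSS09]. Klusowski and Wu [KW20] estimate the number of components of a chordal graph from a random induced subgraph. In our setting the induced subgraph is not observed, because adjacency depends on the unsampled points.

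We use the language of configurations and conflicts of Clarkson and Shor [CS89]. They infer properties of a random sample from the full set, and we go in the opposite direction. That local statistics determine a hyperfinite graph of bounded degree is a theorem of Newman and Sohler [NS13]. We include a short proof of the directed version that we need, based on the local partitioning of [HKNO09]. Our treatment of large $k$ adapts the regularity argument for bounded VC-dimension [LS10].

## 2 Preliminaries

Let $V$ be a set of $n$ vertices with coordinates in $\mathbb R^\delta$. We assume that all pairwise distances are positive and distinct. The algorithms of Theorems 1 and 2 only compare distances, so ties can be resolved by a symbolic perturbation of the coordinates. A *$p$-sample* of a set contains each element independently with probability $p$. Graph distances, connectivity and degrees ignore the directions of edges. Accuracy parameters are at most $1$.

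**Definition 4 (rank).** For $v\neq w$, let $\operatorname{near}(v,w)=\{u\ne v:\operatorname{dist}(v,u)<\operatorname{dist}(v,w)\}$ and $\operatorname{rk}(v,w)=|\operatorname{near}(v,w)|+1$. The graph $G_k=G_k(V)$ has the edge set $E_k=\{(v,w):\operatorname{rk}(v,w)\le k\}$. We write $B_v$ for the smallest closed ball centered at $v$ that contains its out-neighbors in $G_k$.

**Definition 5 (recall).** Let $G$ be a graph on $V$ in which every vertex has $k$ distinct out-neighbors other than itself. Let $F(t)$ be the fraction of its edges that have rank at most $t$. The *recall* of $G$ is $F(k)$. A *query* returns the coordinates of a given vertex or its $i$-th out-neighbor.

The graph $G$ lacks exactly $(1-F(k))kn$ edges of $G_k$. Estimating recall therefore amounts to approximating the distance to the property studied in [FR18].

To compare graphs of different sizes, we allow isolated vertices to be added or removed for free in $\operatorname{ed}$. This does not change $\operatorname{ed}$ for graphs of equal size, and the triangle inequality holds. The *blow-up* $H^{(t)}$ replaces each vertex of $H$ by $t$ copies and each edge by the corresponding $t^2$ edges. Clearly $\operatorname{ed}(G^{(t)},H^{(t)})\le t^2\operatorname{ed}(G,H)$.

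The strict kissing number $\psi=\psi_\delta$ is the largest number of unit vectors in $\mathbb R^\delta$ with pairwise distances greater than $1$. It satisfies $2^{(0.2075-o(1))\delta}\le\psi_\delta\le2^{(0.401+o(1))\delta}$ [Wyn65, KL78]. We need three known facts.

**Lemma 6** ([MTTV97, FR18]). *For every $j$, the graph $G_j$ has in-degree at most $\psi j$, and hence degree at most $(\psi+1)j$.*

*Proof.* Among the in-neighbors of $u$, repeatedly pick the remaining vertex $v$ farthest from $u$, and discard $v$ and $\operatorname{near}(v,u)$. Each step discards at most $j$ vertices. If $v$ is picked before $v'$, then $\operatorname{dist}(v,v')>\operatorname{dist}(v,u)>\operatorname{dist}(v',u)$, so the angle at $u$ exceeds $60^\circ$. Thus there are at most $\psi$ steps. ∎

**Lemma 7.** *For all $\delta$ and $\eta>0$ there is $\alpha\ge1$ such that, for all $k$ and $U\subseteq V$, deleting at most $\eta|U|$ vertices splits $G_k[U]$ into components of size at most $\alpha k$.*

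*Proof.* We may assume $\delta\ge2$. Miller, Teng, Thurston and Vavasis [MTTV97] show that no point is interior to more than $O(k)$ of the balls $B_v$. They also show that for any $m$ balls with this property, some sphere meets $O(k^{1/\delta}m^{1-1/\delta})$ of them and leaves at most $\frac{\delta+1}{\delta+2}m$ on either side. No edge joins the two sides. Delete the centers of the balls that are met, and recurse while $m>\alpha k$. A split costs $O((k/m)^{1/\delta})$ deletions per vertex, and along a branch of the recursion these costs sum to $O(\alpha^{-1/\delta})$. ∎

**Lemma 8** ([Hau95], applied to balls, which have VC-dimension $\delta+1$). *For all $\delta$ and $\eta>0$ there is $R$ with the following property. Every finite $W\subset\mathbb R^\delta$ has subsets $Y_1,\dots,Y_R$ such that the intersection of $W$ with any closed ball differs from some $Y_i$ in at most $\eta|W|$ elements.*

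## 3 Upper Bounds

The idea is to write each quantity of interest as a weighted count of small vertex sets that no other vertex conflicts with. A sample contains many sets that only appear to be free of conflicts. We cancel their contribution by giving positive and negative weights to the sets in which a few conflicts are visible.

**Definition 9 (configuration system).** Let the elements of an $n$-set $V$ carry data that can be queried. A *configuration* $\sigma$ has a defining set $D_\sigma\subseteq V$, a conflict set $C_\sigma\subseteq V\setminus D_\sigma$ and a weight $w_\sigma\in[-1,1]$. A finite family of configurations is a *system* if, for every $S\subseteq V$, the data of $S$ determine the configurations with $D_\sigma\subseteq S$, their weights and the sets $C_\sigma\cap S$. Its *value* is
$$\operatorname{val}=\sum_{\sigma:\,C_\sigma=\emptyset}w_\sigma .$$
For integers $a,h\ge1$, the system is *$(a,h)$-bounded* if $|D_\sigma|\le a$ for all $\sigma$ and, for every $j\ge0$,

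1. at most $n(j+2)^a$ configurations have $|C_\sigma|\le j$, and
2. each element of $V$ lies in $D_\sigma\cup C_\sigma$ for at most $h(j+2)^a$ of these configurations.

> **Algorithm 1: Estimator for the value of a system**
>
> 1. Set $p=\min\{1,\,c/\ln(2+n/h)\}$.
> 2. Query the data of a $p$-sample $S$ of $V$.
> 3. If $p=1$, return $Z=\operatorname{val}$. Otherwise, with $g$ from Lemma 14, return
> $$Z=\sum_{\sigma:\,D_\sigma\subseteq S}w_\sigma\,p^{-|D_\sigma|}\,g(|C_\sigma\cap S|).$$

**Proposition 10.** *For all $a$ and $\epsilon>0$ there is $c=c(a,\epsilon)$ such that Algorithm 1 satisfies $\mathrm E|Z-\operatorname{val}|\le\epsilon n$ on every $(a,h)$-bounded system.*

### Proof of Theorem 1

The theorem follows from three claims, which we prove after Proposition 10.

For an edge set $A$, let $\operatorname{disc}_r(A,v)$ consist of the edges of $A$ that have an endpoint at distance less than $r$ from $v$ in the graph $(V,A)$. An *$r$-local statistic* is a sum
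$$\sum_{v\in V}f(v,\operatorname{disc}_r(E_k,v)),$$
where $f(v,A)\in[0,1]$ is a known function of $v$, $A$ and the coordinates of the vertices involved. The first claim says that all such statistics can be estimated.

**Claim 11.** *Fix $\delta,k,r,\epsilon$. Every $r$-local statistic can be estimated with expected absolute error at most $\epsilon n$ from a $p$-sample, where $p=O(1/\log(2+n))$.*

Call a subgraph $\Gamma\subseteq G_k$ *$r$-local* if a known rule decides whether $(v,w)\in E_k$ belongs to $\Gamma$ from $\operatorname{disc}_r(E_k,v)$ and its coordinates. The second claim turns local statistics into a graph.

**Claim 12.** *Fix $\delta,k,r,\epsilon$, and let $\Gamma$ be $r$-local. From a $p$-sample with $p=O(1/\log(2+n))$ one can compute an $n$-vertex graph $H$ of degree at most $(\psi+1)k$ such that $\operatorname{ed}(\Gamma,H)\le\epsilon n$ with probability at least $19/20$.*

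The third claim reduces arbitrary $k$ to constant $k$.

**Claim 13.** *Fix $\delta$ and $\epsilon$, and let $K$ be a sufficiently large constant. If $K^2\le k<n$, $t=\lfloor k/K\rfloor$ and $V_1$ is a $(1/t)$-sample of $V$, then*
$$\mathrm E\,\operatorname{ed}\big(G_k(V),\,G_K(V_1)^{(t)}\big)\le\epsilon kn .$$

Set $\eta=\epsilon/(\psi+23)$, and choose $K\ge20/\eta^2$ so that Claim 13 holds with accuracy $\eta$. If $k<K^2$, apply Claim 12 to $\Gamma=G_k$.

Otherwise, draw $V_1$ without querying it, and let $n_1=|V_1|$. Apply Claim 12 with accuracy $\eta$ to $G_K(V_1)$ to obtain $H_1$. Output $H_1^{(t)}$, after deleting vertices or adding isolated ones so that there are $n$. Each of the following events has probability at least $19/20$:

- $|tn_1-n|\le\eta n$, by Chebyshev's inequality, since $\operatorname{Var}(tn_1)\le tn\le n^2/K$;
- $\operatorname{ed}(G_k(V),G_K(V_1)^{(t)})\le20\eta kn$, by Markov's inequality;
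- $\operatorname{ed}(G_K(V_1),H_1)\le\eta n_1$.

The graph $H_1^{(t)}$ has degree at most $(\psi+1)k$. So if all three events occur, the total error is at most
$$20\eta kn+\eta t^2n_1+(\psi+1)\eta kn\le\epsilon kn .$$
Under the first event $n_1=\Theta(n/k)$, and the expected number of points read is $O(n/(k\log(2n/k)))$. We abort if this bound would be exceeded by a factor of $20$, which adds at most $1/20$ to the failure probability. Given their number, the points read form a uniformly random subset of $V$. This proves the statement on $k$-NN graphs.

For the minimum spanning tree, let $k=\lceil2/\epsilon\rceil$. For $v\ne w$, let $W(v,w)$ be the component of $v$ in the graph of all pairs at distance less than $\operatorname{dist}(v,w)$. Then $\{v,w\}$ is a tree edge if and only if $w\notin W(v,w)$. Let $\Gamma$ consist of the pairs $(v,w)$ with $w\notin W(v,w)$ and $|W(v,w)|\le k$.

Since $\operatorname{near}(v,w)\subseteq W(v,w)\setminus\{v\}$, we have $\Gamma\subseteq G_k$. A search from $v$ along the edges of $G_k$ that are shorter than $\operatorname{dist}(v,w)$ either finds $k+1$ vertices or finds all of $W(v,w)$. Hence $\Gamma$ is $(k+1)$-local.

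A tree edge is missing from $\Gamma$ in both directions only if Kruskal's algorithm uses it to join two components of size greater than $k$. Such a large component is created from two small ones at most $n/k$ times, so there are at most $n/k$ such joins. It remains to apply Claim 12 with accuracy $\epsilon/2$ and to forget directions. ∎

### Analysis of the Estimator: Proof of Proposition 10

The number of configurations with $j$ conflicts may grow polynomially in $j$. We therefore need a bias that decays faster than a prescribed power of $j$.

**Lemma 14.** *Let $b\ge1$ be an integer and $\eta,p\in(0,1)$. Put $\ell=\lceil2b/(\eta p)\rceil$ and $L=b\ell$. There is a function $g$ on the nonnegative integers with $g(0)=1$, $g(i)=0$ for $i>L$, $|g|\le11^L$, and*
$$\big|\mathrm E\,g(\operatorname{Bin}(j,p))\big|\le(\eta/j)^b\qquad\text{for all }j\ge1 .$$

*Proof.* Let $M=\eta\ell^2$, so that $pM\ge2L$. Using the Chebyshev polynomial $T_\ell$, define the polynomials
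$$\phi(x)=\eta\,\frac{1-T_\ell(1-2x/M)}{2x},\qquad Q=\phi^b .$$
Since $T_\ell'(1)=\ell^2$, we have $Q(0)=1$. For $y\in[0,1]$ we have $|T_\ell(1-2y)|\le1$, and for $y>1$ we have $|T_\ell(1-2y)|\le(4y)^\ell\le e^{2\ell y}$. Hence, for all $x>0$,
$$|Q(x)|\le(\eta/x)^be^{2Lx/M}\le(\eta/x)^be^{px}.$$

Let $q_i$ be the $i$-th forward difference of $Q$ at $0$, so that $Q(j)=\sum_i\binom jiq_i$. Set $g(i)=q_i\,((1-p)/p)^i$. Then $g(0)=1$, the function $g$ vanishes beyond $\deg Q<L$, and
$$\mathrm E\,g(\operatorname{Bin}(j,p))=(1-p)^jQ(j).$$
This gives the bound on the expectation.

For complex $z$, the recurrence of the Chebyshev polynomials gives $|T_\ell(z)|\le(2|z|+1)^\ell$. So $|Q|\le11^L$ on the circle $|x|=2M$, and hence inside it. For $i\le L\le M$ we have $q_i=Q^{(i)}(\xi)$ for some $\xi\in[0,i]$. Cauchy's estimate on the disk of radius $M$ around $\xi$ gives $|q_i|\le11^L\,i!/M^i$. Therefore $|g(i)|\le11^L(L/(pM))^i\le11^L$. ∎

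*Proof of Proposition 10.* Assume $p<1$, and use Lemma 14 with $b=a+2$ and $\eta=\epsilon/(6\cdot3^a)$. Then $L=O(1/p)$. The hidden constants and $c_1,c_2$ below depend on $a$ and $\epsilon$, but not on $c$.

Let $Z_\sigma$ be the contribution of $\sigma$ to $Z$, which is $0$ if $D_\sigma\not\subseteq S$. Since $D_\sigma$ and $C_\sigma$ are disjoint, $\mathrm EZ_\sigma=w_\sigma\,\mathrm E\,g(\operatorname{Bin}(|C_\sigma|,p))$. Thus
$$|\mathrm EZ-\operatorname{val}|\le n\sum_{j\ge1}(j+2)^a(\eta/j)^{a+2}\le2\cdot3^a\eta n=\epsilon n/3 .$$

Let $J=\lceil c_1/p^2\rceil$. Write $Z=Z'+Z''$, where $Z'$ collects the configurations with $|C_\sigma|\le J$. If $|C_\sigma|=j$, then
$$\mathrm E|Z_\sigma|\le11^L\Pr[\operatorname{Bin}(j,p)\le L]\le22^L\,\mathrm E\,2^{-\operatorname{Bin}(j,p)}\le22^Le^{-pj/2}.$$
Since $\sum_j(j+2)^ae^{-pj/4}=O(p^{-a-1})$, a sufficiently large $c_1$ gives
$$\mathrm E|Z''|\le n\,e^{O(1/p)}e^{-pJ/4}\le\epsilon n/6 .$$

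The sum $Z'$ has at most $n(J+2)^a$ terms, each bounded by $p^{-a}11^L$. Two terms are independent unless their sets $D_\sigma\cup C_\sigma$ intersect. By condition 2 of Definition 9, each term is correlated with at most $(a+J)h(J+2)^a$ terms. Hence
$$\operatorname{Var}Z'\le nh\,e^{c_2/p}=nh\,(2+n/h)^{c_2/c}.$$
Take $c\ge2c_2$, so that $\operatorname{Var}Z'\le nh\sqrt{2+n/h}$. As $p<1$, we have $2+n/h>e^c$. So $\operatorname{Var}Z'\le(\epsilon n/3)^2$ when $c$ is large enough. Altogether,
$$\mathrm E|Z-\operatorname{val}|\le|\mathrm EZ-\operatorname{val}|+\sqrt{\operatorname{Var}Z'}+2\,\mathrm E|Z''|\le\epsilon n.\qquad∎$$

### Analysis of Local Statistics: Proof of Claim 11

A disc is specified by absent as well as present edges, and the absence of an incoming edge is not a no-conflict condition. We first eliminate absent edges by inclusion–exclusion. Put
$$\hat f(v,A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}f(v,\operatorname{disc}_r(A',v)),$$
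so that
$$f(v,\operatorname{disc}_r(E_k,v))=\sum_{A\subseteq E_k}\hat f(v,A).$$

Suppose that some $e\in A$ lies outside $\operatorname{disc}_r(A,v)$. Then adding $e$ to a subset of $A$ never changes its disc, the terms cancel in pairs, and $\hat f(v,A)=0$. By Lemma 6, a disc of a subgraph of $G_k$ has at most $m=r((\psi+1)k)^r$ edges. Call $(v,A)$ a *pattern* if $A$ is a set of at most $m$ ordered pairs of distinct vertices and $A=\operatorname{disc}_r(A,v)$. The statistic is the sum of $\hat f(v,A)$ over the patterns with $A\subseteq E_k$.

For a pattern, let $X$ consist of $v$ and the endpoints of $A$, and let $Y=\bigcup_{e\in A}\operatorname{near}(e)$. Create a configuration $(v,A,D)$ for every set $D$ such that
$$X\subseteq D\subseteq X\cup Y\qquad\text{and}\qquad|\operatorname{near}(e)\cap D|<k\ \text{ for all }e\in A .$$
Its defining set is $D$, its conflict set is $Y\setminus D$, and its weight is $2^{-m}\hat f(v,A)$. These conditions and the weight can be evaluated from the coordinates of $D$. Membership of a further vertex in $Y$ can be decided from its coordinates. So the configurations form a system.

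A configuration has no conflicts only if $D=X\cup Y$, and this choice of $D$ is allowed exactly when $A\subseteq E_k$. The value of the system is therefore $2^{-m}$ times the statistic.

It remains to check boundedness. We have $|D|\le1+(k+1)m$. If $(v,A,D)$ has at most $j$ conflicts, then $|\operatorname{near}(e)|<k+j$ for all $e\in A$. So $A\subseteq E_{k+j}$, and $X\cup Y$ lies within distance $r+1$ of $v$ in $G_{k+j}$. By Lemma 6, at most
$$s_j=\big((\psi+1)(k+j)+1\big)^{r+1}$$
vertices lie within this distance of any vertex. Each $v$ thus has $s_j^{O(1)}$ such configurations, and each vertex is involved in those of at most $s_j$ choices of $v$. The system is $(a,1)$-bounded for some $a=a(\delta,k,r)$. Proposition 10 with accuracy $2^{-m}\epsilon$ proves the claim. ∎

### Assembling the Graph: Proof of Claim 12

We may assume that $n$ exceeds any given constant, since otherwise we read all points. Let $\Delta=(\psi+1)k$ and $\eta=\epsilon/(7\Delta)$. By Lemmas 6 and 7 there is a constant $s$ with the following property. Every $U\subseteq V$ has a partition into $\Gamma$-connected sets of size at most $s$, with at most $\eta|U|/4$ edges of $\Gamma$ between different sets.

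Call a $\Gamma$-connected set $W\subseteq U$ a *candidate* if $|W|\le s$ and at most $\eta|W|$ edges of $\Gamma$ join $W$ to $U\setminus W$. By averaging, the candidates in the partition above cover at least half of $U$.

Consider the following process, which is used only in the analysis. Start with $U=V$. In each round, every connected set of size at most $s$ draws a fresh uniform number from $[0,1]$. A candidate becomes a *piece* if its number is smaller than those of all other candidates that intersect it. All new pieces are then removed from $U$.

A candidate intersects at most $\kappa=\kappa(s,\Delta)$ candidates, including itself. It therefore becomes a piece with probability at least $1/\kappa$, and each round multiplies $\mathrm E|U|$ by at most $1-1/(2\kappa)$. We stop after a constant number of rounds that guarantees $\mathrm E|U|\le\eta n$. At most $\eta n$ edges leave a piece, as one sees by charging each such edge to the earliest piece it touches.

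Let $\mathcal T$ be the finite set of isomorphism types of connected directed graphs with at most $s$ vertices and degree at most $\Delta$. Let $N_\tau$ be the number of pieces that induce type $\tau$ in $\Gamma$, so that
$$N_\tau=\frac1{|\tau|}\sum_{v}\mathbf 1[v\text{ lies in a piece of type }\tau].$$
In each round, the fate of a vertex depends only on the edges, the random numbers and the set $U$ within distance $2s$ of it. The indicator for $v$ therefore depends only on edges and random numbers within constant distance of $v$. It follows that $\operatorname{Var}N_\tau=O(n)$. Since $\Gamma$ is $r$-local, it also follows that $\mathrm EN_\tau$ is a local statistic of $G_k$ with constant radius.

Let $\eta'=\eta/(s|\mathcal T|)$. By the inequalities of Chebyshev and Markov, some outcome of the process has $|U|\le2\eta n$ and $|N_\tau-\mathrm EN_\tau|\le\eta'n$ for all $\tau$. Fix this outcome. By Claim 11, with probability at least $19/20$ we obtain numbers $\hat N_\tau$ with $|\hat N_\tau-\mathrm EN_\tau|\le\eta'n$ for all $\tau$.

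Let $H$ consist of $\max\{0,\lceil\hat N_\tau-2\eta'n\rceil\}$ disjoint copies of each $\tau$, padded with isolated vertices. If the copies have more than $n$ vertices, let $H$ be the edgeless graph instead. When the estimates are accurate, the number of copies of $\tau$ lies between $N_\tau-4\eta'n$ and $N_\tau$. The copies then correspond to distinct pieces that cover all but $6\eta n$ vertices. Hence
$$\operatorname{ed}(\Gamma,H)\le\eta n+6\eta\Delta n\le\epsilon n.\qquad∎$$

### Reduction to Constant $k$: Proof of Claim 13

Let $\Delta=(\psi+1)k$, and let $\eta>0$ be small. We first approximate $G_k$ by a graph that is constant on pairs of classes of a partition with $O(n/k)$ classes.

Apply Lemma 7 to $V$, and treat the deleted vertices as singleton components. Merge the components greedily into *clusters* of size at most $2\alpha k$, all but one of size at least $\alpha k$. There are at most $2n/k$ clusters, and at most $\eta\Delta n$ edges run between them.

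In each cluster $W$, take sets $Y_1,\dots,Y_R$ from Lemma 8 with accuracy $\eta/(2\alpha)$. For $v\in W$, choose $i(v)$ such that $B_v\cap W$ and $Y_{i(v)}$ differ in at most $\eta k$ elements. Let $E'$ consist of all pairs $(v,u)$ with $u\in Y_{i(v)}$, where loops are allowed. Then
$$\mu:=|E_k\triangle E'|\le\eta\Delta n+(\eta k+1)n .$$
Partition each cluster into *classes* according to $i(v)$ and to membership in $Y_1,\dots,Y_R$. This gives classes $U_1,\dots,U_m$ with $m\le2R2^Rn/k$. Whether $(v,u)\in E'$ depends only on the classes of $v$ and $u$.

For each $i$, match as many vertices of $U_i$ as possible with copies of vertices of $U_i\cap V_1$ in the blow-up. The expected number of unmatched vertices in the two graphs together is
$$\sum_i\mathrm E\,\big|\,t|U_i\cap V_1|-|U_i|\,\big|\le\sum_i\sqrt{t|U_i|}\le\sqrt{tmn}\le n\sqrt{2R2^R/K}.$$
Each of them has degree at most $\Delta$.

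Let $E^*$ be the edge set of $G_K(V_1)$. Suppose that $v,u$ are matched with copies of $v_1,u_1$, and that the two graphs disagree on this ordered pair. The pairs $(v,u)$ and $(v_1,u_1)$ either both belong to $E'$ or both do not. So $(v,u)\in E_k\triangle E'$ or $(v_1,u_1)\in E^*\triangle E'$. The number of such disagreements is thus at most
$$\mu+t^2\,|E^*\triangle(E'\cap V_1^2)| .$$

For $v\in V_1$, its out-neighborhoods in $E^*$ and in $E_k\cap V_1^2$ are initial segments of the same order. They differ in at most $|X-K|$ vertices, where $X\sim\operatorname{Bin}(k,1/t)$. As $k\ge K^2$, we have $K\le k/t\le K+1$, so $\mathrm E|X-K|\le3\sqrt K$. Counting loops separately, we also have $\mathrm E|(E_k\triangle E')\cap V_1^2|\le\mu/t^2+n/t$. Combining these bounds with $t\le k/K$ gives
$$\mathrm E\,\operatorname{ed}\big(G_k(V),G_K(V_1)^{(t)}\big)\le\Delta n\sqrt{2R2^R/K}+2\mu+\frac{4kn}{\sqrt K}.$$
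Choose $\eta$ small, which fixes $R$, and then choose $K$ large. Since $k\ge K^2$, the right-hand side becomes at most $\epsilon kn$. ∎

### Proof of Theorem 2

The edges leaving a vertex have distinct ranks, so $|F(k\pm\lfloor\epsilon k\rfloor)-F(k)|\le\epsilon$. After halving $\epsilon$, Theorem 2 is therefore the case $t=k$ of the following statement.

**Proposition 15.** *Fix $\epsilon>0$, and let $1\le t<n$. With $O\big(n/(t\log(2+n/(t\psi)))\big)$ queries one can compute a number that, with probability at least $2/3$, lies between $F(t-\lfloor\epsilon t\rfloor)-\epsilon$ and $F(t+\lfloor\epsilon t\rfloor)+\epsilon$. The hidden constant depends only on $\epsilon$.*

*Proof.* Let $K_0=K_0(\epsilon)$ be large. If $n<K_0$, read the whole input. Otherwise, let $K=\min\{t,K_0\}$ and $q=K/t$, so that $qn\ge K_0$. Without making queries, draw a $q$-sample $V_1$ and a uniformly random position in each adjacency list. Let $w_v$ be the out-neighbor of $v$ at that position, and put
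$$Y_v=\operatorname{near}(v,w_v)\cap V_1,\qquad X=|\{v\in V_1:|Y_v|<K\}| .$$

We first show that $X/(qn)$ is a good estimate. Let $\rho_v$ be the rank, as seen from $v$, of the $K$-th nearest vertex of $V_1\setminus\{v\}$. If necessary, continue the coin tosses beyond rank $n-1$. Then $|Y_v|<K$ if and only if $\operatorname{rk}(v,w_v)\le\rho_v$.

The variable $\rho_v$ is independent of the event $v\in V_1$. It is negative binomial with mean $t$ and variance $K(1-q)/q^2\le t^2/K_0$. Hence the number $X_0$ of vertices $v\in V_1$ with $|\rho_v-t|>\epsilon t$ has mean at most $qn/(\epsilon^2K_0)$.

Let $X_\pm$ count the vertices $v\in V_1$ with $\operatorname{rk}(v,w_v)\le t\pm\lfloor\epsilon t\rfloor$. Then
$$X_--X_0\le X\le X_++X_0 .$$
Each $X_\pm$ is a sum of independent indicators, with mean $qnF(t\pm\lfloor\epsilon t\rfloor)$ and variance at most $qn$. So for large $K_0$, with probability at least $9/10$, we have $qn/2\le|V_1|\le2qn$ and
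$$F(t-\lfloor\epsilon t\rfloor)-\epsilon/2\le X/(qn)\le F(t+\lfloor\epsilon t\rfloor)+\epsilon/2 .$$

It remains to estimate $X$. Take $V_1$ as the ground set. The data of $v$ are the coordinates of $v$ and $w_v$, which cost three queries. For each $v\in V_1$ and each $\Lambda\subseteq Y_v$ with $|\Lambda|<K$, create a configuration with defining set $\{v\}\cup\Lambda$, conflict set $Y_v\setminus\Lambda$ and weight $1$. This is a system of value $X$.

If a configuration of $v$ has at most $j$ conflicts, then $|Y_v|<K+j$. So $v$ has at most $(K+j)^K$ such configurations. They involve a vertex $u\neq v$ only if $(v,u)$ is an edge of $G_{K+j}(V_1)$. By Lemma 6, this holds for at most $\psi(K+j)$ vertices $v$. The system is thus $(a,\psi)$-bounded, where $a$ depends only on $K_0$.

By Proposition 10 and Markov's inequality, $O(|V_1|/\log(2+|V_1|/\psi))$ queries determine $X$ to within $\epsilon qn/2$ with probability at least $9/10$. Finally, $|V_1|=\Theta(n/t)$. ∎

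## 4 Lower Bounds

All lower bounds are reductions from one problem, in which items are assigned to bins and the loads of the bins follow one of two distributions with equal low moments. We first show that this problem is hard. Then we encode the loads geometrically. The following construction is a variant of Špalek's dual polynomial for OR [Špa08].

**Lemma 16.** *For integers $A\ge10$ and $L\ge1$ there are distributions $\mu_0,\mu_1$ on $\{0,\dots,2AL^2\}$ that have equal moments up to order $L$ and mean at most $10$, and that satisfy $\mu_0(0)\ge1-9/A$ and $\mu_1(0)=0$.*

*Proof.* Let $X=\{1,A\}\cup\{2Aj^2:1\le j\le L\}$, and let $\lambda_x=\prod_{y\in X\setminus\{x\}}y/(y-x)$. By Lagrange interpolation, $Q(0)=\sum_{x\in X}\lambda_xQ(x)$ for every polynomial $Q$ of degree at most $L$.

Consider the signed measure with mass $1$ at $0$ and mass $-\lambda_x$ at each $x\in X$. Its positive and negative parts have the same total mass $W\ge1$. Divide them by $W$ to obtain $\mu_0$ and $\mu_1$. The moments agree, and $\mu_1(0)=0$.

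Since $\prod_{j\ge1}(1-1/(2j^2))^{-1}<3$, we have $0<\lambda_1\le6$ and $|\lambda_A|\le6/A$. Moreover,
$$|\lambda_{2Aj^2}|=\frac1{2Aj^2-1}\cdot\frac1{2j^2-1}\cdot\frac{2\,(L!)^2}{(L+j)!\,(L-j)!}\le\frac2{Aj^4}.$$
Hence $W\le1+\sum_{x>1}|\lambda_x|\le1+9/A$, and $\mu_0(0)=1/W\ge1-9/A$. The common mean is $\sum_xx|\lambda_x|/(2W)\le10$. ∎

**Definition 17 (random assignment).** Let $\nu$ be a distribution on the nonnegative integers. Draw independent *loads* $r_1,\dots,r_B$ from $\nu$. Let $\chi:[N]\to\{0,\dots,B\}$ be a uniformly random map that sends exactly $r_b$ *items* to each *bin* $b\ge1$. If $\sum_br_b>N$, let $\chi\equiv0$. We denote the distribution of $\chi$ by $\mathcal D(\nu)$.

**Lemma 18.** *Fix $\gamma>0$ and $c\ge1$. Let $B\ge B_0(\gamma,c)$ and $L=\lceil2\ln B\rceil$. Let $\nu_0,\nu_1$ be distributions on $\{0,\dots,M\}$, where $M\le cL^2$, with equal moments up to order $L$ and mean $\bar r$. Let $N\ge(\bar r+\gamma)B$. If an algorithm makes $q\le N/(e^2cL)$ queries to $\chi$, then its acceptance probabilities under $\mathcal D(\nu_0)$ and $\mathcal D(\nu_1)$ differ by at most $1/100$.*

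*Proof.* Both distributions are invariant under permutations of the items. We may therefore assume that the algorithm queries the items $1,\dots,q$.

We change the distribution of the loads from $\nu_0$ to $\nu_1$ one bin at a time. Consider the step for bin $b$. By Hoeffding's inequality, for large $B$ the other loads sum to more than $N-M$ with probability at most $\exp(-\gamma^2B/(2M^2))\le B^{-2}$.

If they do not, we can generate $\chi$ in three steps. First fill the other bins. Then reserve a random set of $M$ of the remaining items. Finally, send a random $r_b$-subset of the reserved items to bin $b$. The probability that more than $L$ reserved items are queried is at most
$$\binom M{L+1}\Big(\frac qN\Big)^{L+1}\le\Big(\frac{eMq}{LN}\Big)^{L+1}\le B^{-2}.$$

Condition on the first two steps, and suppose that $s\le L$ reserved items are queried. The probability that a given $y$ of them go to bin $b$ and the others do not is
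$$\frac{(r_b)_y\,(M-r_b)_{s-y}}{(M)_s},$$
where $(x)_y$ is the falling factorial. This is a polynomial in $r_b$ of degree at most $L$, so it has the same mean under $\nu_0$ and $\nu_1$. Each step thus changes the acceptance probability by at most $2B^{-2}$, and the total change is at most $2/B$. ∎

Call the loads *typical* if the total load, the number of empty bins and the number of bins of load $1$ are each within $\gamma B$ of their means. For large $B$ this has probability at least $99/100$ by Hoeffding's inequality, and it implies $\sum_br_b\le N$. By Lemma 18, any algorithm that tells the two distributions apart with probability $2/3$ on typical loads needs $\Omega(N/\log B)$ queries. This remains true if it may abort with probability $1/100$.

In the constructions below, each item is a fixed set of vertices whose positions depend only on the value of $\chi$ on that item. All other positions are fixed. We perturb the finitely many possible positions once, so that all distances become distinct and all strict inequalities are preserved. A coordinate query can then be answered with at most one query to $\chi$.

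### Proof of Theorem 3(a)

Use $\mu_0,\mu_1$ with $A=100$. Let $\gamma=1/10$, $B=\lfloor n/(11(k+1))\rfloor-1$ and $N=11B$. Each item consists of $k+1$ vertices. Number the vertices $1,\dots,n$. Place vertex $i$ at $b+3^{-i}\in\mathbb R$, where $b$ is the value of $\chi$ on its item. At least $k+1$ vertices belong to no item, and for them we use $b=0$.

Each occupied value of $b$ carries at least $k+1$ vertices, so no edge of $G_k$ leaves this group. Within a group, every vertex is closer to all vertices on its left than to any vertex on its right. Hence the leftmost $k+1$ vertices form a complete directed graph, and all other vertices point only to the left. The number of pairs joined in both directions is therefore
$$\binom{k+1}2\big(1+|\{b\ge1:r_b>0\}|\big).$$

For typical loads, at most $0.19B$ bins are nonempty under $\mu_0$, whereas all $B$ bins are nonempty under $\mu_1$. For large $n/k$, the two counts differ by at least $kn/30$. One edge modification changes the count by at most one. A learner with $\epsilon\le1/100$ thus distinguishes the two distributions, and it needs $\Omega(N/\log B)=\Omega(n/(k\log(n/k)))$ queries. ∎

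### Proof of Theorem 3(b)

Let $\gamma=\epsilon/4$ and $A=\lceil9/\gamma\rceil$, so that $\mu_0(0)\ge1-\gamma$. We use one construction for small $\psi$ and another for large $\psi$. The first builds on the line gadgets of [FR18]. There, gadgets are superimposed in pairs, and here their multiplicities have matching moments.

**Lemma 19.** *In every dimension, distinguishing recall at least $1-4\gamma$ from recall at most $4\gamma$ requires $\Omega(n/(k\log(n/k)))$ queries.*

*Proof.* For $i\in\{0,1\}$, let $\nu_i$ give mass $\mu_i(x)/(1+Ax)$ to $1+Ax$ for each $x\geq0$, and the remaining mass to $0$. For $j\ge1$, its $j$-th moment is $\mathrm E_{\mu_i}(1+Ax)^{j-1}$. So the moments agree up to order $L$, and the mean is $1$.

Let $N=\lfloor n/(k+1)\rfloor$ and $B=\lfloor N/(1+\gamma)\rfloor$. For large $n/k$ we have $B(k+1)\ge(1-2\gamma)n$. Choose points $z_0,\dots,z_B$ very far apart on a line. Each item is a complete directed graph on $k+1$ vertices. If it has value $b$, its vertices are placed at the *sites* $z_b+2^0,\dots,z_b+2^k$. Leftover vertices lie near $z_0$ and have arbitrary fixed adjacency lists. No edge depends on $\chi$.

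Under $\nu_0$, typically at least $(1-2\gamma)B$ bins have load $1$. All edges of their items are right, so the recall is at least $1-4\gamma$.

Under $\nu_1$, every nonempty bin has load $r>A$, and each of its sites holds $r$ vertices. Seen from one site, the other sites have distinct distances. The $j$-th nearest out-neighbor of a vertex thus has rank at least $jr$, so at most $k/r\le\gamma k$ of its edges are right. Typically the bins hold at least $(1-\gamma)B$ items, and hence at least $(1-3\gamma)n$ vertices. The recall is then at most $4\gamma$, and Lemma 18 gives the bound. ∎

Let $m_0=\lceil12/\gamma^2\rceil$. If $\psi<2m_0$, then $\log(n/k)=O(\log(2+n/(k\psi)))$, and Lemma 19 proves Theorem 3(b). For larger $\psi$, we let one item spoil the edges of many vertices. This reduces the number of bins.

**Definition 20 (hub gadget).** Let $m\le\psi/2$. Choose unit vectors $u_1,\dots,u_m$ with pairwise distances greater than $1$ that all have positive inner product with some unit vector $u$. These exist because a generic hyperplane through the origin leaves at least half of an optimal configuration on one side. Fix $\theta>0$ so small that $\|u_j-\theta u\|<1$ for all $j$. The *hub gadget* at $z$ has $k$ *core* vertices at $z$ and $s=\lceil\gamma k\rceil$ *satellites* at each point $z+u_j$. After the perturbation, each satellite lists its $k$ nearest vertices in the gadget. These are the $s-1$ other satellites at its position and $k-s+1$ core vertices.

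**Lemma 21.** *If $\psi\ge2m_0$, distinguishing recall at least $1-4\gamma$ from recall at most $4\gamma$ requires $\Omega\big(n/(k\log(2+n/(k\psi)))\big)$ queries.*

*Proof.* We use $\mu_0$ and $\mu_1$. Let $B_0\ge1/\gamma$ be an integer that is large enough for Lemma 18 and for typicality, and assume $n/k\ge2B_0m_0$. Put
$$m=\min\Big\{\Big\lfloor\frac\psi2\Big\rfloor,\Big\lfloor\frac n{2B_0k}\Big\rfloor\Big\},\qquad B=\Big\lfloor\frac n{ms+12k}\Big\rfloor,\qquad N=11B .$$
Then $m\ge m_0$. Since $ms+12k\le2mk$, we have $B\ge B_0$. Since $B\le n/(\gamma mk)$, we have $\log B=O(\log(2+n/(k\psi)))$.

Choose $z_0,\dots,z_B$ very far apart, and place hub gadgets at $z_1,\dots,z_B$. Each item consists of $k$ vertices, which lie at $z_b+\theta u$ if the item has value $b$. Leftover vertices lie at $z_0$. Every vertex that is not a satellite lists $k$ fixed satellites. Thus no edge depends on $\chi$, and no edge enters an item.

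Cores and items together have $12kB\le\gamma n$ vertices, and at most $n/B_0\le\gamma n$ vertices are left over. So at least $(1-2\gamma)n$ vertices are satellites.

If bin $b$ is empty, all edges of its satellites are right. Otherwise, each of its satellites has $k$ item vertices that are nearer than the core, so at most $s-1\le\gamma k$ of its edges are right. For typical loads, the recall is therefore at least $(1-2\gamma)^2\ge1-4\gamma$ under $\mu_0$ and at most $3\gamma$ under $\mu_1$.

Finally, rename the vertices by a uniformly random permutation. Consider an algorithm that makes $q\le n/4$ queries. To simulate it, we query $\chi$ only when it asks for the coordinates of an item vertex for the first time.

Fix $\chi$, and condition on the identities of the at most $2q$ names that have been queried or returned so far. A returned name never belongs to an item. A new name belongs to an item with probability at most $Nk/(n-2q)\le2Nk/n$. By Markov's inequality, with probability at least $99/100$ the simulation makes at most $200qNk/n$ queries to $\chi$, and we abort otherwise. Lemma 18 now gives $200qNk/n=\Omega(N/\log B)$, that is, $q=\Omega(n/(k\log B))$. ∎

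Lemmas 19 and 21 complete the proof of Theorem 3.

## 5 Conclusion

We have determined, for constant accuracy, how much of a data set must be read to evaluate a nearest neighbor model. In fixed dimension the answer is $\Theta(n/(k\log(n/k)))$, and a random sample of that size already reveals the true $k$-NN graph up to isomorphism and a small fraction of its edges. For recall, the logarithmic saving shrinks as the dimension grows, and it disappears when $k\psi_\delta$ reaches $n$.

These results concern query complexity. The constants in Theorem 1 grow rapidly with $1/\epsilon$ and $\delta$, and we have not evaluated the algorithms experimentally. The optimal dependence on $\epsilon$ remains open for both problems, as does the question of how fast the dimension may grow in Theorem 1. Proposition 10 uses no geometry, so it applies to any other structure that is described by a bounded configuration system.
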